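\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\Yes}{\textnormal{\textsc{Yes}}}
\newcommand{\No}{\textnormal{\textsc{No}}}
\DeclareMathOperator{\Lap}{Lap}

\title{The Query Complexity of Differentially Private Selection\\ via the Sparse Vector API Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

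\begin{abstract}
Asi, Feldman, Nelson, Nguyen, Talwar and Zhou recently proposed the sparse vector technique (SVT) as a primitive for federated data analysis. For $\eps$-differentially private selection among $d$ candidates with $n$ users, they obtained expected error $O(\log(dn)/\eps)$ from an expected $O(d\log^* n+\log^3 n)$ SVT queries. We remove the dependence on $n$ from both bounds and determine the query complexity of the problem. We show that exactly $d-1$ queries suffice for the optimal expected error $O(\log d/\eps)$. We also give a deterministic algorithm that, for any fixed $\eta>0$, never makes more than $(1+\eta)d$ queries and has error $O(\log(d/\beta)/\eps)$ with probability $1-\beta$, matching the exponential mechanism up to a constant factor. Conversely, we prove that error $O(\log d/\eps)$ requires $\Omega(d)$ queries, even if each query is an arbitrary bounded function of a user's entire record. As an application, we select the top $k$ candidates with $O(d+k^2)$ queries.
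\end{abstract}

\section{Introduction}
\label{sec:intro}
Selection is one of the basic tasks of differential privacy (DP)~\cite{DMNS06}. Given $d$ candidates whose scores depend on sensitive data, one must privately name a candidate whose score is close to the largest. A trusted curator can do this with the exponential mechanism~\cite{MT07}, which evaluates each score once and has the optimal additive error $O(\log d/\eps)$.

In a federated system the analyst has no such curator, and reaches the data only through a few audited primitives. Asi, Feldman, Nelson, Nguyen, Talwar and Zhou~\cite{AFNNTZ26} showed that the usual primitive, noisy aggregation, is poorly suited to selection, since it needs $\Omega(\sqrt d/\eps)$ users. They proposed an API based on the sparse vector technique~\cite{DNRRV09}. The analyst pays to open a \emph{stream}, and may then ask whether sums over the users exceed thresholds of her choice, until the first positive answer closes the stream. This API supports selection with logarithmic error.

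Every query to the API requires a secure computation over the users' data, so the number of queries is a natural measure of cost. The algorithms of~\cite{AFNNTZ26} make superlinearly many queries, and their bounds on both queries and error grow with the number of users. In this work we show that neither overhead is necessary.

\section{Our Contributions}
\label{sec:contrib}
There are $n$ users with records $x_1,\ldots,x_n\in\calX$. Candidate $j\in[d]$ is described by a public function $f_j:\calX\to[0,1]$ and has score $s_j=\sum_{i=1}^n f_j(x_i)$. The \emph{error} of an output $j$ is $S^\star-s_j$, where $S^\star=\max_k s_k$. The best previous result in the SVT model, \cite[Theorem~2.2]{AFNNTZ26}, is an $\eps$-DP algorithm with expected error $O(\log(dn)/\eps)$ that makes $O(d\log^* n+\log^3 n)$ queries in expectation.

Our first result attains the error of the central model for every $n$. It uses as many queries as it takes comparisons to find a maximum without noise or privacy.

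\begin{theorem}
\label{thm:onepass}
For all $d\ge2$, $n\ge1$ and $\eps>0$, there is an $\eps$-DP selection algorithm in the SVT model that makes exactly $d-1$ queries and has expected error $O\left(\frac{\log d}{\eps}\right)$. It opens $O(\log d)$ streams in expectation.
\end{theorem}

The algorithm scans the candidates in random order and compares each with a running champion. A comparison is a legal query, because $(1+f_j-f_c)/2$ takes values in $[0,1]$. Comparisons spare us from locating $S^\star$ in the range $[0,n]$, which is where the dependence on $n$ in~\cite{AFNNTZ26} comes from. The difficulty is that each change of champion closes a stream, and the privacy budget pays for only a constant number of streams at the target accuracy. We therefore vary the accuracy during the scan.

An unlucky order can make the error of this algorithm large. Our second result gives the optimal error with any prescribed confidence, at the price of slightly more queries. The algorithm is deterministic, in that the only randomness is the noise inside the API.

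\begin{theorem}
\label{thm:det}
For all $d\ge2$, $n\ge1$, $\eps>0$, $\eta\in(0,1]$ and $\beta\in(0,1)$, there is a deterministic $\eps$-DP selection algorithm in the SVT model that makes at most $(1+\eta)d$ queries on every execution and, with probability at least $1-\beta$, has error at most
\[
\frac{3072}{\eta\eps}\ln\frac{4d}{\beta}.
\]
For $\beta=d^{-2}$ its expected error is $O\left(\frac{\log d}{\eta\eps}\right)$.
\end{theorem}

This algorithm halves the budget of its streams whenever the champion changes, and doubles it after a long enough run of negative answers. We show that for \emph{every} order of the candidates, the inaccurate comparisons leave only a few candidates undecided. A short second stage resolves them.

Asi et al.\ remark that $\Omega(d)$ queries are necessary. This is immediate when each query involves a bounded number of candidates. The API, however, accepts any bounded function of a record, and such a function can combine all $d$ scores. Our third result shows that these queries save at most a constant factor.

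\begin{theorem}[Informal; see Theorem~\ref{thm:lb}]
\label{thm:lb:informal}
Let $\eps\le1$. Every $\eps$-DP selection algorithm in the SVT model with error $\alpha=O(\log d/\eps)$ on $n\ge2\alpha+2$ users makes $\Omega(d)$ queries in expectation.
\end{theorem}

Some condition on $n$ is needed, since any output has error at most $n$. Together, the three theorems show that the query complexity of selection with optimal error is $\Theta(d)$. Figure~\ref{fig:summary} compares the upper bounds. We have not optimized the constants in our error bounds, and they are larger than those in~\cite{AFNNTZ26}.

\begin{figure}[!htb]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{SVT queries} & \textbf{Error}\\
\midrule
Linear scan~\cite{AFNNTZ26} & $O(dn)$ & $\log(dn/\beta)/\eps$\\
Geometric binary search~\cite{AFNNTZ26} & $O(d\log n)$ & $\log(d\log(n)/\beta)/\eps$\\
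Sampling and filtering~\cite{AFNNTZ26} & $O(d\log^* n+\log^3n)$ expected & $\log(d\log(n)/\beta)/\eps$\\
\midrule
Theorem~\ref{thm:onepass} & $d-1$ & $\log(d)/\eps$ expected\\
Theorem~\ref{thm:det}, fixed $\eta$ & $(1+\eta)d$ & $\log(d/\beta)/\eps$\\
\bottomrule
\end{tabular}
\caption{Pure DP selection in the SVT model, for $\eps\le1$. Errors are given up to constant factors. Unless marked as expected, query bounds hold on every execution and error bounds hold with probability $1-\beta$.}
\label{fig:summary}
\end{figure}

\medskip\noindent\textbf{Other related work.}
Besides the model, we take two ideas from~\cite{AFNNTZ26}. The first is to give geometrically increasing budgets to the rounds of a search. The second stage of our deterministic algorithm is a version of their geometric binary search, run on a short and growing list. The second is that the number of candidates that beat the best of a random sample has a geometric tail.

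Without privacy, Gao, Guibas, Kirkpatrick, Laaser and Saxe~\cite{GGKLS93} showed that finding the maximum of $d$ numbers from a universe $U$ takes $\Theta(d+\log|U|)$ exact unary tests. In their model a positive answer carries no special cost. The rarity of improvements in a random order underlies Chan's reduction from optimization to decision~\cite{Chan99}. Maximum finding from imprecise or noisy comparisons is studied in~\cite{AFHN16,FHOPR17,AW20}, and running champions are a standard tool there. In particular, Assadi and Wang~\cite{AW20} credit the champion with a sampling budget for each arriving challenger. Our accounting in Lemma~\ref{lem:det:priv} is similar in spirit, although our resource is privacy and we spend it on streams.

Simulating threshold queries by a two-party protocol is a classical route to lower bounds~\cite{Nisan93}. The generic simulation pays a superconstant number of bits per query, and the point of our Lemma~\ref{lem:sim} is to avoid this loss. Finally, selection from Gaussian answers to arbitrary low-sensitivity queries is studied in~\cite{Steinke25,LM25}. Those algorithms query minima over sets of candidates, which are not sums over users.

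\section{Preliminaries}
\label{sec:prelim}
We write $[d]=\{1,\ldots,d\}$, and $\Lap(b)$ for the distribution with density $\frac1{2b}e^{-|t|/b}$. The number of users $n$ is public. Two datasets in $\calX^n$ are neighbors if they differ in one record.

\begin{definition}[Differential privacy~\cite{DMNS06}]
A randomized algorithm $M$ is $\eps$-DP if $\Pr[M(\vx)\in E]\le e^\eps\Pr[M(\vx')\in E]$ for all neighbors $\vx,\vx'$ and all events $E$.
\end{definition}

\paragraph{SVT model.}
We use the API of~\cite[Algorithms~1 and~2]{AFNNTZ26}. An algorithm has no access to the data other than the following two operations.
\begin{description}
\item[Initialize:] Given a budget $w>0$, the API opens a stream and draws a hidden $\gamma\sim\Lap(2/w)$.
\item[Query:] Given an open stream, a function $f:\calX\to[0,1]$ and a threshold $\tau\in\mathbb R$, the API draws a fresh $\nu\sim\Lap(4/w)$. It answers \Yes{} and closes the stream if $\sum_if(x_i)+\nu>\tau+\gamma$. Otherwise it answers \No.
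\end{description}
An algorithm may abandon an open stream, but is still charged its full budget. As in~\cite{AFNNTZ26}, privacy is accounted for by composition: an \emph{$\eps$-DP algorithm in the SVT model} is one whose budgets sum to at most $\eps$ on every execution. This rests on the privacy of a single stream.

\begin{theorem}[\cite{DNRRV09}; see {\cite[Section~3.6]{DR14}}]
\label{thm:svt}
For any fixed finite sequence of queries, the answers of a stream with budget $w$, up to and including the first \Yes{} if there is one, are $w$-DP.
\end{theorem}

Our algorithms choose budgets adaptively. It is known that basic composition remains valid in that case~\cite{RRUV16}, and here the argument is short. Fix the algorithm's coins and a complete sequence of answers. These determine all budgets $w_1,w_2,\ldots$ and all queries. The probability of the answer sequence is a product with one factor per stream. By Theorem~\ref{thm:svt}, it changes by a factor of at most $\prod_ie^{w_i}\le e^\eps$ between neighbors.

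\paragraph{Set disjointness.}
Alice holds $y\in\{0,1\}^d$, Bob holds $z\in\{0,1\}^d$, and they must decide whether $y_j=z_j=1$ for some $j$.

\begin{theorem}[\cite{KS92,Razborov92}]
\label{thm:disj}
There is a constant $c_1>0$ such that every public-coin protocol for set disjointness with error probability at most $1/3$ on each input communicates at least $c_1d$ bits in the worst case.
\end{theorem}

\section{Lower Bound for Private Selection via SVT Queries}
\label{sec:lb}
In this section we allow any adaptive algorithm, with arbitrary query functions and any number of concurrent streams. We assume only that its budgets satisfy
\begin{equation}
\label{eq:squares}
\sum_iw_i^2\le\eps^2\quad\text{on every execution.}
\end{equation}
This is weaker than $\sum_iw_i\le\eps$, and is the kind of constraint that advanced composition imposes. The instance is $\calX=\{0,1\}^d$, with $f_j(x)$ equal to the $j$-th bit of $x$.

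\begin{theorem}
\label{thm:lb}
There are constants $c_0>0$ and $d_0$ for which the following holds whenever $d\ge d_0$, $\eps>0$, $\alpha\ge0$ and $n\ge2\alpha+2$. Suppose that an algorithm in the SVT model satisfies~\eqref{eq:squares} and, on every dataset, has error at most $\alpha$ with probability at least $2/3$. Then on some dataset its expected number of queries is at least
\[
\frac{c_0\,d}{\log_2\bigl(2+\eps(\alpha+1)/\ln d\bigr)}.
\]
\end{theorem}

The denominator is a constant when $\eps\le1$ and $\alpha=O(\log d/\eps)$. By Markov's inequality, the theorem also covers algorithms with expected error at most $\alpha/3$.

For an integer $1\le k\le n/2$, let $\vx^{y,z}$ be the dataset with $k$ copies of $y$, $k$ copies of $z$ and $n-2k$ copies of the zero vector. Alice and Bob can answer a query $(f,\tau)$ on this dataset by drawing the noise publicly and exchanging digits of $f(y)$ and $f(z)$ until the answer is determined. Many digits are needed only if the noisy sum is close to the threshold. But a query that is likely to be close also has a noticeable chance of returning \Yes, and the privacy budget limits such answers. This leads to the following lemma, which we prove in Appendix~\ref{app:sim}.

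\begin{lemma}
\label{lem:sim}
Let $d\ge2$ and $r_0=\lceil\log_2(2+2k\eps/\ln d)\rceil$. Suppose that $\calA$ satisfies~\eqref{eq:squares} and makes at most $q$ queries in expectation on every dataset. There is a public-coin protocol in which Alice and Bob obtain a common index distributed as $\calA(\vx^{y,z})$, and whose expected communication on every input is at most $2r_0q+2\sqrt q\,d^{1/4}\ln d$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $q$ be the largest expected number of queries over all datasets. We may assume $q\le d$, since otherwise the claim holds for any $c_0\le1$. Set $k=\lfloor\alpha\rfloor+1\le n/2$. The players run the protocol of Lemma~\ref{lem:sim} to get an index $j$, exchange $y_j$ and $z_j$, and report an intersection if both bits are $1$.

They never err on disjoint inputs. If the inputs intersect, then $S^\star=2k$, and every index outside the intersection has error at least $k>\alpha$. So they find an intersection with probability at least $2/3$. Their expected communication is at most $K=2r_0q+2d^{3/4}\ln d+2$.

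Stop the protocol and report no intersection if it is about to exceed $12K$ bits. The error remains one-sided, and is at most $1/3+1/12$ by Markov's inequality. Two independent runs bring it below $1/3$, so $24K\ge c_1d$ by Theorem~\ref{thm:disj}. For large $d$ this gives $r_0q\ge c_1d/100$. Finally, $r_0\le2+\log_2(2+k\eps/\ln d)\le3\log_2(2+\eps(\alpha+1)/\ln d)$.
\end{proof}

\section{Comparisons from the SVT Primitive}
\label{sec:challenge}
Both of our algorithms maintain a \emph{champion} $c\in[d]$ and use a single kind of query. Fix a confidence parameter $\ell\ge1$, and define the \emph{margin} of a stream with budget $w$ to be
\[
h=24\ell/w.
\]
Thus accurate streams have small margins and are expensive. Candidate $j$ \emph{challenges} the champion on a stream with margin $h$ through the query
\[
f=\frac{1+f_j-f_c}{2},\qquad\tau=\frac n2+\frac{3h}4.
\]
If the answer is \Yes, then $j$ \emph{wins} and becomes the champion. Otherwise $j$ \emph{loses}. Since $\sum_if(x_i)=(n+s_j-s_c)/2$, candidate $j$ wins exactly when
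\begin{equation}
\label{eq:win}
s_j-s_c>\tfrac32h-2(\nu-\gamma).
\end{equation}

A \emph{champion algorithm} issues only challenges, lets every candidate other than the initial champion challenge at least once, and outputs the final champion. It opens each stream just before the first challenge on that stream.

Suppose that such an algorithm issues at most $Q$ challenges. We can generate its noise in advance from independent $\Lap(1)$ variables $\xi_1,\zeta_1,\ldots,\xi_Q,\zeta_Q$, which are also independent of the algorithm's coins. If the $t$-th challenge is on a stream with budget $w$, it uses $\nu=4\xi_t/w$. If it is the first challenge on that stream, the stream uses $\gamma=2\zeta_t/w$. Let $\Xi$ be the largest absolute value among these $2Q$ variables, and let $\calE$ be the event $\Xi\le\ell$. The next lemma contains everything our upper bounds need about the noise.

\begin{lemma}
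\label{lem:noise}
Consider a champion algorithm with at most $Q$ challenges and margins at most $h_{\max}$. Let $c^\star$ be its output.
\begin{enumerate}
\item[(a)] $\Pr[\calE]\ge1-2Qe^{-\ell}$.
\item[(b)] On $\calE$, if $j$ challenges $c$ with margin $h$, then a win implies $s_j\ge s_c+h$ and a loss implies $s_j\le s_c+2h$. In particular, the champion's score never decreases.
\item[(c)] $\E\bigl[(S^\star-s_{c^\star})\mathbf 1_{\neg\calE}\bigr]\le8Q^2h_{\max}e^{-\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a union bound. In every challenge $2|\nu-\gamma|\le12\Xi/w=h\Xi/(2\ell)$. Together with~\eqref{eq:win}, this gives (b).

For (c), suppose that $\Xi>\ell$ and let $G=2h_{\max}\Xi/\ell$. By~\eqref{eq:win} and the same bound on the noise, a win lowers the champion's score by at most $G$, and a loser's score exceeds the champion's by at most $G$. A best candidate is either the initial champion or takes part in some challenge. Following the champion from that point on gives $S^\star-s_{c^\star}\le QG$. Moreover,
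\[
\E[\Xi\,\mathbf 1_{\Xi>\ell}]\le2Q\,\E\bigl[|\xi_1|\,\mathbf 1_{|\xi_1|>\ell}\bigr]=2Q(\ell+1)e^{-\ell}\le4Q\ell e^{-\ell}.
\]
Multiplying by $2Qh_{\max}/\ell$ proves (c).
\end{proof}

\section{Selection with Linearly Many SVT Queries}
\label{sec:selection}
It remains to choose the margins. Section~\ref{sec:onepass} gives a schedule suited to a random order and proves Theorem~\ref{thm:onepass}. Section~\ref{sec:det} gives a schedule that works for every order and proves Theorem~\ref{thm:det}.

\subsection{One-Pass Algorithm}
\label{sec:onepass}
On the event $\calE$, the error of a single pass is at most twice the margin faced by the best candidate. In a random order this candidate has a uniformly random position. It therefore suffices to keep the \emph{average} margin small, and we can afford large margins early in the pass.

We divide the pass into phases of doubling length, with a base margin that shrinks by a factor of $\sqrt2$ from each phase to the next. The $r$-th stream of a phase has $r^2$ times the base margin. The total budget is then bounded however often the champion changes. The details appear in Algorithm~\ref{alg:onepass}.

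\begin{algorithm}[!htb]
\caption{Private selection in one pass}
\label{alg:onepass}
\begin{algorithmic}[1]
\Require{Candidates $[d]$ with $d\ge2$, privacy budget $\eps>0$}
\Ensure{Index with approximately maximum score}
\State{$\ell\gets5\ln d$, $m\gets\lceil\log_2d\rceil$}
\State{Draw a uniformly random permutation $\pi$ of $[d]$, and set $c\gets\pi(1)$}
\For{$i=1,\ldots,m$}\Comment{phase $i$}
\State{$b_i\gets\frac{144\ell}{\eps}\,2^{(m-i)/2}$, $r\gets1$}
\For{$t=2^{i-1}+1,\ldots,\min\{2^i,d\}$}
\State{Let $\pi(t)$ challenge $c$ on stream $(i,r)$, which has margin $b_ir^2$}
\If{$\pi(t)$ wins}
\State{$c\gets\pi(t)$, $r\gets r+1$}
\EndIf
\EndFor
\EndFor
\State{\Return $c$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:one:priv}
Algorithm~\ref{alg:onepass} is $\eps$-DP.
\end{lemma}
\begin{proof}
Stream $(i,r)$ has budget $24\ell/(b_ir^2)=\eps\,2^{(i-m)/2}/(6r^2)$. The sum over all $i\le m$ and $r\ge1$ is at most $\frac\eps6\cdot\frac1{1-2^{-1/2}}\cdot\frac{\pi^2}6<\eps$.
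\end{proof}

For the accuracy analysis, fix the dataset and any values of the noise variables for which $\calE$ holds. The execution up to position $t$ is now a function of $\pi(1),\ldots,\pi(t)$, and Lemma~\ref{lem:noise}(b) holds for every $\pi$. We track two quantities.
\begin{itemize}
\item For $1\le t\le d$, the \emph{deficit} $D_t$ is $\max_{u\le t}s_{\pi(u)}$ minus the champion's score after position $t$. It depends on the first $t$ entries of $\pi$. Let $\bar D_t$ be the maximum, over sets $U\subseteq[d]$ of size $t$, of the expectation of $D_t$ when these entries are a uniformly random ordering of $U$.
\item For $2\le t\le d$, let $H_t$ be the margin used at position $t$. It depends only on the first $t-1$ entries. Let $\bar H_t$ be the corresponding maximum of its expectation over sets of size $t-1$.
\end{itemize}
We bound each quantity in terms of the other. The first bound is the averaging argument above.

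\begin{lemma}
\label{lem:deficit}
For every $t\in[d]$, we have $\bar D_t\le\frac2t\sum_{u=2}^t\bar H_u$.
\end{lemma}
\begin{proof}
Fix a set $U$ of size $t$ and a best candidate $j\in U$. The position $u$ of $j$ is uniform in $[t]$. By Lemma~\ref{lem:noise}(b), $D_t=0$ if $u=1$ or $j$ wins, and $D_t\le2H_u$ if $j$ loses. Given $u$ and the set of candidates that precede $j$, the order of those candidates is uniform. Hence the conditional expectation of $H_u$ is at most $\bar H_u$.
\end{proof}

To bound the margins we count the wins in a phase. Some winners beat everything seen before the phase, and these are few because the order is random. The others only make up a deficit left by earlier phases. Since the margins grow quadratically, their number is at most of the order of the cube root of that deficit, measured in base margins.

\begin{lemma}
\label{lem:margin}
If position $t$ is in phase $i$ and $p=2^{i-1}$, then
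\[
\bar H_t\le b_i\left(\bigl(3\bar D_p/b_i\bigr)^{1/3}+\sqrt6\right)^2.
\]
\end{lemma}
\begin{proof}
Order a fixed set $U$ of size $t-1$ uniformly at random, and note that $p\le t-1<2p$. Let $S$ be the largest score in the first $p$ positions. Let $Z$ be the number of candidates in $U$ with score greater than $S$. Let $N$ be the number of winners in positions $p+1,\ldots,t-1$ with score at most $S$. Then $H_t\le b_i(N+Z+1)^2$.

The scores of successive winners increase, so the $N$ winners just defined are the first $N$ winners of the phase. The phase starts with a champion of score $S-D_p$, and its $r$-th win raises this score by at least $b_ir^2$. Therefore
\[
\frac{b_iN^3}3\le\sum_{r=1}^Nb_ir^2\le D_p.
\]
Conditioning on the set of the first $p$ candidates shows that $\E[D_p]\le\bar D_p$. Hence $\E[N^2]^{1/2}\le\E[N^3]^{1/3}\le(3\bar D_p/b_i)^{1/3}$.

Rank $U$ by score, breaking ties in a fixed way. If $Z\ge a$, then none of the top $a$ candidates is in the first $p$ positions. This has probability at most $(1-\frac p{t-1})^a\le2^{-a}$ for every integer $a\ge1$. Thus
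\[
\E[(Z+1)^2]=\sum_{a\ge0}(2a+1)\Pr[Z\ge a]\le\sum_{a\ge0}(2a+1)2^{-a}=6.
\]
The lemma follows from Minkowski's inequality applied to $N+(Z+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
Algorithm~\ref{alg:onepass} makes $d-1$ queries and is private by Lemma~\ref{lem:one:priv}. With the noise fixed as above, we show by induction on $i$ that $\bar H_t\le500\,b_i$ for every position $t$ in phase $i$. Let $p=2^{i-1}$. Phase $i'$ has at most $2^{i'-1}$ positions, and $b_{i'}=2^{(i-i')/2}b_i$. Lemma~\ref{lem:deficit} and the inductive hypothesis give
\[
\bar D_p\le\frac2p\sum_{i'<i}2^{i'-1}\cdot500\,b_{i'}\le1000\,b_i\sum_{a\ge1}2^{-a/2}\le2500\,b_i,
\]
where the first sum is empty if $i=1$. By Lemma~\ref{lem:margin}, $\bar H_t\le(7500^{1/3}+\sqrt6)^2b_i\le500\,b_i$, which completes the induction. Applying Lemma~\ref{lem:deficit} once more and using $2^m<2d$,
\[
\bar D_d\le\frac2d\sum_{i=1}^m2^{i-1}\cdot500\,b_i\le1000\,b_m\sum_{a\ge0}2^{-a/2}\le3500\,b_m.
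\]
The error of the output is $D_d$, and $\pi$ is independent of the noise. So the event $\calE$ contributes at most $3500\,b_m$ to the expected error. All margins are at most $b_1d^2\le d^{5/2}b_m$. By Lemma~\ref{lem:noise}(c) with $Q=d$ and $e^{-\ell}=d^{-5}$, the complement of $\calE$ contributes at most $8b_m$. Since $b_m=720\ln d/\eps$, the expected error is $O(\log d/\eps)$.

Finally, phase $i$ opens $\sqrt{H_t/b_i}$ streams, where $t$ is its last position. Given $\calE$, this has expectation at most $\sqrt{500}$ by Jensen's inequality. The complement of $\calE$ has probability at most $2d^{-4}$, and there are never more than $d$ streams. Hence the expected number of streams is $O(m)=O(\log d)$.
\end{proof}

\subsection{Deterministic Algorithm}
\label{sec:det}
In an arbitrary order the champion may change at every step, so we can no longer argue that wins are rare. Instead we use the fact that wins are helpful. A candidate that loses with margin $h$ is at most $2h$ above the champion. After a few more wins with comparable margins, the champion has overtaken it and it can be forgotten.

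Let $\lambda=96d\ell/\eps$. For a power of two $L\ge1$, a stream of \emph{weight} $L$ is one with budget $L\eps/(4d)$, and hence with margin $\lambda/L$. We can afford a total weight of $4d$.

The first stage is a \emph{scan}, in which a stream of weight $L$ is used for at most $L$ challenges. After a win we halve the weight, and after $L$ losses we double it. Every loss thus pays for a constant amount of weight. Moreover, the scan can return to a weight $L$ only through a win with margin at least $\lambda/(2L)$. As a result, only the losers of the last four streams of weight $L$ can still be above the champion, and there are at most $4L$ of them. So the less accurate a weight is, the fewer candidates it leaves undecided.

The second stage is a \emph{repair}. It re-examines the undecided candidates, starting from the least accurate weight and halving their uncertainty in each round. The details appear in Algorithm~\ref{alg:det}.

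\begin{algorithm}[!htb]
\caption{Private selection by scanning and repairing}
\label{alg:det}
\begin{algorithmic}[1]
\Require{Candidates $[d]$ with $d\ge2$, privacy budget $\eps>0$, $\eta\in(0,1]$, $\beta\in(0,1)$}
\Ensure{Index with approximately maximum score}
\State{$\ell\gets\ln(4d/\beta)$, and let $B$ be the largest power of two that is at most $\max\{1,\eta d/8\}$}
\State{$c\gets1$, $L\gets1$, and put the candidates $2,\ldots,d$ in a queue}
\While{the queue is not empty}\Comment{scan}
\State{Open a stream of weight $L$}
\Repeat
\State{Remove the next candidate from the queue and let it challenge $c$}
\Until{a candidate wins, or $L$ candidates have lost on this stream, or the queue is empty}
\If{a candidate $j$ won}
\State{$c\gets j$, $L\gets\max\{1,L/2\}$}
\Else
\State{$L\gets2L$}
\EndIf
\EndWhile
\State{For each $L$, let $P_L$ be the set of losers on the last four scan streams of weight $L$ (on all of them if there are fewer than four)}
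\State{$A\gets\emptyset$}
\For{$L=1,2,4,\ldots,B/2$}\Comment{repair; no rounds if $B=1$}
\State{$A\gets A\cup P_L$, $r\gets1$}
\For{$j\in A$, as long as $r\le4$}
\State{Let $j$ challenge $c$ on repair stream $(L,r)$, which has weight $2L$}
\If{$j$ wins}
\State{$c\gets j$, $r\gets r+1$}
\EndIf
\EndFor
\EndFor
\State{\Return $c$}
\end{algorithmic}
\end{algorithm}

The choice of $B$ ensures that
\begin{equation}
\label{eq:B}
8(B-1)\le\eta d\qquad\text{and}\qquad B\ge\eta d/16.
\end{equation}
We begin with privacy. The argument applies to every sequence of answers, accurate or not.

\begin{lemma}
\label{lem:det:priv}
Algorithm~\ref{alg:det} is $\eps$-DP.
\end{lemma}
\begin{proof}
Let $L_1=1,L_2,\ldots,L_T$ be the weights of the scan streams, and let $k_i\ge1$ be the number of challenges on the $i$-th of them. Then $\sum_ik_i=d-1$. We claim that for $i<T$,
\[
L_i+2(L_{i+1}-L_i)\le3k_i.
\]
If stream $i$ has no win, then $k_i=L_i$ and $L_{i+1}=2L_i$, so both sides equal $3L_i$. If it has a win, then the left side is $0$ when $L_i\ge2$ and $1$ when $L_i=1$. This proves the claim. Summing over $i<T$ gives $\sum_{i<T}L_i+2L_T-2\le3(d-1)$, and so $\sum_{i\le T}L_i\le3d$.

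Round $L$ of the repair opens at most four streams of weight $2L$. By~\eqref{eq:B}, all rounds together have weight at most $8(B-1)\le d$. The total weight is at most $4d$, so the total budget is at most $\eps$.
\end{proof}

Next we show that the sets $P_L$ contain every candidate that beats the champion at the end of the scan.

\begin{lemma}
\label{lem:scan}
Let $\hat c$ be the champion at the end of the scan. On the event $\calE$, every $j\in P_L$ satisfies $s_j\le s_{\hat c}+2\lambda/L$, and every candidate $j$ in none of the sets $P_L$ satisfies $s_j\le s_{\hat c}$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:noise}(b) throughout. A candidate that was the champion at some point of the scan has score at most $s_{\hat c}$. Any other candidate $j$ lost on a stream of some weight $L$. Let $v\le s_{\hat c}$ be the champion's score when that stream was opened. The champion changes only at the end of a stream, so $s_j\le v+2\lambda/L$. This proves the first claim.

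For the second claim, consider a scan stream of weight $L$ and the next scan stream of the same weight. We show that the champion's score rises by at least $\lambda/(2L)$ between their openings. If the first stream ends in a win, the score rises by at least $\lambda/L$. Otherwise the weight becomes $2L$. The weight can decrease only after a win, and only by a factor of two. So the stream just before the second one has weight $2L$ and ends in a win, which raises the score by at least $\lambda/(2L)$.

If $j\notin P_L$, then at least four more streams of weight $L$ were opened after the one on which $j$ lost. Hence $s_{\hat c}\ge v+4\cdot\lambda/(2L)\ge s_j$.
\end{proof}

\begin{lemma}
\label{lem:repair}
On the event $\calE$, the output of Algorithm~\ref{alg:det} has error at most $2\lambda/B$.
\end{lemma}
\begin{proof}
We show by induction that at the end of round $L$ of the repair, $s_j\le s_c+\lambda/L$ for all $j\in A$. Just after $P_L$ is added to $A$, every $j\in A$ satisfies $s_j\le s_c+2\lambda/L$. For members of $P_L$ this follows from Lemma~\ref{lem:scan}, as the champion's score never decreases. For the other members it is the inductive hypothesis for round $L/2$.

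The challenges of round $L$ have margin $\lambda/(2L)$. If four of them are won, the champion's score rises by at least $2\lambda/L$, and is then at least every score in $A$. Otherwise every member of $A$ challenges. It either becomes the champion, or loses and is at most $\lambda/L$ above the champion. This completes the induction.

After round $B/2$, the members of the sets $P_L$ with $L<B$ are therefore at most $2\lambda/B$ above the champion. There are no such sets if $B=1$. Lemma~\ref{lem:scan} gives the same bound for all remaining candidates.
\end{proof}

Finally, we count the queries. This bound also holds for every sequence of answers.

\begin{lemma}
\label{lem:det:queries}
Algorithm~\ref{alg:det} makes at most $d-1+\eta d$ queries.
\end{lemma}
\begin{proof}
The scan makes $d-1$ queries. Since $|P_L|\le4L$, round $L$ of the repair makes at most $|A|\le4(1+2+4+\cdots+L)<8L$ queries. By~\eqref{eq:B}, all rounds together make at most $8(B-1)\le\eta d$.
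\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Privacy and the query bound are Lemmas~\ref{lem:det:priv} and~\ref{lem:det:queries}. Apply Lemma~\ref{lem:noise} with $Q=2d$ and $h_{\max}=\lambda$. The event $\calE$ has probability at least $1-4de^{-\ell}=1-\beta$. On this event, Lemma~\ref{lem:repair} and~\eqref{eq:B} bound the error by
\[
\frac{2\lambda}B\le\frac{32\lambda}{\eta d}=\frac{3072}{\eta\eps}\ln\frac{4d}\beta.
\]
For $\beta=d^{-2}$ we have $\ell=\ln(4d^3)$. By Lemma~\ref{lem:noise}(c), the complement of $\calE$ then contributes at most $32d^2\lambda/(4d^3)=768\ell/\eps$ to the expected error.
\end{proof}

\section{Applications}
\label{sec:applications}
Our algorithms can replace the selection subroutine in the applications of~\cite[Section~7]{AFNNTZ26}. We discuss two of them.

\paragraph{Top-$k$ selection and heavy hitters.}
To find the $k$ most popular categories, Asi et al.\ run selection $k$ times on the remaining candidates. This takes $O(k(d\log^*n+\log^3n))$ queries in expectation. Substituting Theorem~\ref{thm:det} gives $2kd$ queries. A two-level tournament does better, and uses only $O(d)$ queries for all $k\le\sqrt d$.

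\begin{theorem}
\label{thm:topk}
Let $d\ge2$, $k\in[d]$, $\eps>0$ and $\beta\in(0,1)$. There is an $\eps$-DP algorithm in the SVT model that makes at most $6d+2k^2$ queries and outputs distinct candidates $j_1,\ldots,j_k$ such that, with probability at least $1-\beta$, for all $t\in[k]$,
\[
s_{j_t}\ge\max_{j\notin\{j_1,\ldots,j_{t-1}\}}s_j-O\left(\frac{k\log(d/\beta)}\eps\right).
\]
\end{theorem}
\begin{proof}
Each selection below uses Theorem~\ref{thm:det} with $\eta=1$, budget $\eps/(3k)$ and failure probability $\beta/(3k)$. Selecting from a single candidate needs no queries. Split the candidates into $k$ nonempty groups of size at most $\lceil d/k\rceil$, and select a leader in each. In step $t=1,\ldots,k$, select $j_t$ among the leaders of the nonempty groups. Then remove $j_t$ from its group, and select a new leader for that group if it is still nonempty.

There are at most $3k$ selections, so the algorithm is $\eps$-DP. It makes at most $2d+2k^2+2k\lceil d/k\rceil\le6d+2k^2$ queries. With probability at least $1-\beta$, every selection has error at most $\alpha=O(k\log(d/\beta)/\eps)$. In that case, at step $t$ the best remaining candidate is at most $\alpha$ above the leader of its group, and that leader is at most $\alpha$ above $j_t$.
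\end{proof}

\paragraph{Public offsets and MWEM.}
Our analysis never uses the range of the scores. It therefore applies to shifted scores $s_j+o_j$ with public offsets $o_j\in\mathbb R$, once we subtract $(o_j-o_c)/2$ from the threshold of each challenge. Asi et al.\ express each selection step of MWEM~\cite{HLM12} on a workload $W$ as a selection among $2|W|$ shifted scores. By Theorem~\ref{thm:det} with $\eta=1$, such a step takes at most $4|W|$ queries. Its error bound is within a constant factor of that of the exponential mechanism, for every number of users.

\begin{thebibliography}{99}
\small

\bibitem{AFHN16}
M.~Ajtai, V.~Feldman, A.~Hassidim and J.~Nelson.
Sorting and selection with imprecise comparisons.
\emph{ACM Transactions on Algorithms}, 12(2), 2016.

\bibitem{AFNNTZ26}
H.~Asi, V.~Feldman, J.~Nelson, H.~L.~Nguyen, K.~Talwar and S.~Zhou.
Complexity of differentially private selection via federated APIs.
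arXiv:2610.38789, 2026.

\bibitem{AW20}
S.~Assadi and C.~Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020. arXiv:2004.04666.

\bibitem{Chan99}
T.~M.~Chan.
Geometric applications of a randomized optimization technique.
\emph{Discrete \& Computational Geometry}, 22(4):547--567, 1999.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~N.~Rothblum and S.~Vadhan.
On the complexity of differentially private data release: efficient algorithms and hardness results.
In \emph{STOC}, 2009.

\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

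\bibitem{FHOPR17}
M.~Falahatgar, Y.~Hao, A.~Orlitsky, V.~Pichapati and V.~Ravindrakumar.
Maxing and ranking with few assumptions.
In \emph{NeurIPS}, 2017.

\bibitem{GGKLS93}
F.~Gao, L.~J.~Guibas, D.~G.~Kirkpatrick, W.~T.~Laaser and J.~Saxe.
Finding extrema with unary predicates.
\emph{Algorithmica}, 9(6):591--600, 1993.

\bibitem{HLM12}
M.~Hardt, K.~Ligett and F.~McSherry.
A simple and practical algorithm for differentially private data release.
In \emph{NeurIPS}, 2012.

\bibitem{KS92}
B.~Kalyanasundaram and G.~Schnitger.
The probabilistic communication complexity of set intersection.
\emph{SIAM Journal on Discrete Mathematics}, 5(4):545--557, 1992.

\bibitem{LM25}
E.~Leeman and P.~Manurangsi.
Nearly-optimal private selection via Gaussian mechanism.
arXiv:2511.06871, 2025.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{Nisan93}
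N.~Nisan.
The communication complexity of threshold gates.
In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, 1993.

\bibitem{Razborov92}
A.~A.~Razborov.
On the distributional complexity of disjointness.
\emph{Theoretical Computer Science}, 106(2):385--390, 1992.

\bibitem{RRUV16}
R.~Rogers, A.~Roth, J.~Ullman and S.~Vadhan.
Privacy odometers and filters: pay-as-you-go composition.
In \emph{NeurIPS}, 2016.

\bibitem{Steinke25}
T.~Steinke.
Open problem: selection via low-sensitivity queries.
DifferentialPrivacy.org, 2025.

\end{thebibliography}

\appendix

\section{Proof of the Two-Party Simulation}
\label{app:sim}
We first bound the probability that a noisy value lands near the threshold in terms of the probability that it crosses the threshold.

\begin{lemma}
\label{lem:laplace}
Let $\nu\sim\Lap(b)$. For every $X\in\mathbb R$ and $t>0$,
\[
\Pr\bigl[|X+\nu|\le t\bigr]\le\frac{2t}b\,e^{t/b}\,\Pr[X+\nu>0].
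\]
\end{lemma}
\begin{proof}
On the interval $[-X-t,-X+t]$, the density of $\nu$ is at most $\frac1{2b}e^{(t-|X|)/b}$. So the left side is at most $\frac tbe^{t/b}e^{-|X|/b}$. On the other hand, $\Pr[X+\nu>0]\ge\Pr[\nu>|X|]=\frac12e^{-|X|/b}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Both players run $\calA$, drawing its coins and all the noise of the API from the public randomness. Consider a query $(f,\tau)$ to a stream with budget $w$ and threshold noise $\gamma$. On the dataset $\vx^{y,z}$, the answer is \Yes{} exactly when $X+\nu>0$, where
\[
X=kf(y)+kf(z)+(n-2k)f(0)-\tau-\gamma.
\]
Everything here is public except $f(y)$ and $f(z)$. In each round, Alice sends the next binary digit of $f(y)$ and Bob sends the next binary digit of $f(z)$, writing $1$ as $0.111\ldots$ if needed. After $r\ge0$ rounds, the public information determines a closed interval of length $2k2^{-r}$ that contains $X+\nu$. The players stop once this interval excludes $0$, which happens almost surely. Both then know the answer, so the simulation is exact.

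Let $R$ be the number of rounds spent on this query. Condition on all randomness used before $\nu$ is drawn. This fixes $X$ and $w$, and leaves $\nu\sim\Lap(b)$ with $b=4/w$. Put $t_0=\ln d/\eps$. The definition of $r_0$ gives $2k2^{-r_0}\le t_0$. Also $w\le\eps$ by~\eqref{eq:squares}, so
\[
\frac{t_0}b=\frac{w\ln d}{4\eps}\le\frac{\ln d}4.
\]
The event $R>r$ implies $|X+\nu|\le2k2^{-r}$. By Lemma~\ref{lem:laplace}, under this conditioning,
\begin{align*}
\E[R]=\sum_{r\ge0}\Pr[R>r]
&\le r_0+\sum_{i\ge0}\Pr\bigl[|X+\nu|\le t_02^{-i}\bigr]\\
&\le r_0+\frac{4t_0}b\,e^{t_0/b}\,\Pr[X+\nu>0]\\
&\le r_0+d^{1/4}\ln d\cdot\frac w\eps\cdot\Pr[\text{the answer is }\Yes].
\end{align*}

Now let $Q$ be the random number of queries, and let $I$ be the set of streams that return \Yes. Each stream returns \Yes{} at most once. Summing the last bound over all queries and taking expectations, we find that the expected total number of rounds is at most
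\[
r_0\E[Q]+d^{1/4}\ln d\cdot\E\Bigl[\sum_{i\in I}\frac{w_i}\eps\Bigr].
\]
Since $|I|\le Q$, the Cauchy--Schwarz inequality and~\eqref{eq:squares} give $\sum_{i\in I}w_i/\eps\le\sqrt Q$. By Jensen's inequality, $\E[\sqrt Q]\le\sqrt q$. Each round costs two bits, and the lemma follows.
\end{proof}

\end{document}
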